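# ON THE DETERMINISTIC CALCULATION OF GOLDSTEIN STATIONARY POINTS FOR THE MARGINAL FUNCTION OF A REGULAR CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When a nonconvex problem becomes convex once some of its variables are fixed, it is natural to eliminate the other variables and to minimize the marginal function

$$m(\omega):=\min\{f(\omega,x)\mid g(\omega,x)\in C\},\tag{1.1}$$

where $\omega\in R^r$, $x\in R^s$ and $C=R^p_-\times\{0\}^q$. Suppose that $f,g$ are smooth and that the program is convex in $x$ and *regular*, in the sense that its solutions and multipliers exist and stay bounded as $\omega$ varies. Then $m$ is locally Lipschitz. With $L=f+\langle y,g\rangle$, its Clarke subdifferential [2] satisfies

$$\partial m(\omega)\subset D(\omega):=\operatorname{conv}\{\nabla_\omega L(\omega,x,y)\mid x\text{ is a solution, } y\text{ is a multiplier}\}.$$

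The inclusion may be strict. For the program $\min\{x_1+\omega x_2\mid x_1\ge\pm\omega,\ 0\le x_2\le2\}$ one has $m(\omega)=\omega$, while $D(0)=[-1,3]$. Thus the vector supplied by a solver need not be a generalized gradient, and a zero of $D$ need not be near any stationary point of $m$.

Dien and Luc [4] studied the calculation of one true element of $\partial m$, so that nonsmooth methods could be used to reach true stationary points. They settled the question at "easy" points, where the solution mapping has a smooth selection. They also treated other points of linear programs under further assumptions, among them convexity of the directional derivative. Other rules require a unique multiplier [6], a unique solution or a special dependence on $\omega$ [19], or at most two parameters [10]. In general $\nabla_\omega L$ is known to be correct almost everywhere (see [15], and [1] for definable nonconvex programs). This says nothing about the finitely many points visited by a deterministic method.

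A second difficulty remains even when generalized gradients are available. Following Goldstein [7], put

$$\partial_\delta m(\omega):=\operatorname{conv}\bigcup_{|\omega'-\omega|\le\delta}\partial m(\omega'),$$

and call $\omega$ *$(\delta,\epsilon)$-stationary* if this set contains a vector of norm at most $\epsilon$. If $\zeta$ is its shortest vector, a step of length $\delta$ against $\zeta$ decreases $m$ by at least $\delta|\zeta|$. So $O(\delta^{-1}\epsilon^{-1})$ such steps reach a $(\delta,\epsilon)$-stationary point, but the step is only conceptual. Its implementations rest on a mean value problem: find, near a given segment, a generalized gradient whose slope along the segment is almost as large as the mean slope.

Random sampling leads to about $\delta^{-1}\epsilon^{-3}$ evaluations [21], [3], or to about $r\delta^{-1}\epsilon^{-2}$ with cutting planes [3]. Goldstein's rate is recovered in [3], up to the factor $r$ and logarithms, for weakly convex functions, a class which excludes even the marginal function $-|\omega|$. The deterministic method of Kong and Lewis [11] takes $O(\delta^{-1}\epsilon^{-4})$ evaluations, with a constant that grows linearly with a nonconvexity modulus, and it presupposes an oracle for directional subgradients. For general Lipschitz functions, deterministic methods need a number of evaluations exponential in the dimension [12], [5].

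In this paper both difficulties are overcome for regular convex programs in which $\nabla_\omega L$ is bounded and Lipschitz with known constants. We assume no uniqueness, constant rank, second order or semialgebraicity condition. Our algorithms are deterministic, and they use only approximate optimal values and approximate proximal points of the convex program. These are computable in polynomial time under the usual hypotheses of the ellipsoid method.

The main result, Theorem 3.1, solves the mean value problem with work polynomial in the dimensions and in the *number of digits* of accuracy. It returns a point at which every solution and every multiplier give a generalized gradient up to $\epsilon$. Goldstein's descent inequality can then be realized, up to $\delta\epsilon$, with polynomial work (Theorem 4.1). If $m$ is bounded below and the assumptions hold on a convex neighborhood of the initial level set, $O(\delta^{-1}\epsilon^{-1})$ such steps give a certified $(\delta,\epsilon)$-stationary point (Theorem 4.2). If the subproblems can also be solved for the linearized problem at a prescribed point, we obtain an approximate generalized gradient at that very point, which is either small or accompanied by a descent direction (Theorem 5.1).

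The idea is to run the ellipsoid method in the space of solutions and multipliers, and to move the parameter slightly whenever this yields a cut. When none of the trial moves yields a cut, $\nabla_\omega L$ must be almost constant on the primal-dual solution set.

Section 2 contains the setting and three lemmas. The mean value algorithm is given in Section 3. Section 4 applies it to stationary points, and shows that with our oracles the convex hull in $\partial_\delta m$ cannot be dropped. The last section treats a prescribed point.

## 2. Preliminary Results

We denote by $|\cdot|$ the Euclidean norm and by $B$ the closed unit ball. It is convenient to work with the saddle form

$$m(\omega)=\min_{x\in X}\max_{y\in Y}L(\omega,x,y),\qquad\omega\in\Omega,\tag{2.1}$$

where $\Omega\subset R^r$ is open and convex, and $X,Y$ are nonempty compact convex sets. We write $Z=X\times Y\subset R^n$, $z=(x,y)$, $z'=(x',y')$, and so on. Adding idle variables if necessary, we take $r,n\ge2$. The following is assumed throughout.

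(**H**) *$L$ is continuous, convex in $x$, concave in $y$ and differentiable in $\omega$. A number $\Lambda\ge1$ is given such that $G:=\nabla_\omega L$ satisfies, on $\Omega\times Z$,*

$$|z|\le\Lambda,\qquad|G(\omega,z)|\le\Lambda,\qquad|G(\omega,z)-G(\omega',z')|\le\Lambda(|\omega-\omega'|+|z-z'|).$$

For $c=(c_x,c_y)\in R^n$ and $\kappa>0$, let $J(\omega,c,\kappa)$ be the unique saddle point on $Z$ of

$$L(\omega,x,y)+\tfrac\kappa2|x-c_x|^2-\tfrac\kappa2|y-c_y|^2.$$

This is one step of the proximal method of multipliers [17]. The problem is accessed through two oracles. Each takes rational arguments and a rational $\tau>0$, and answers with no more digits than the accuracy requires.

(**V**) *Return $m(\omega')-m(\omega)$ with an error at most $\tau$.*

(**P**) *Return $J(\omega,c,\kappa)$ with an error at most $\tau$.*

DEFINITION 2.1. An algorithm is *polynomial* if it is deterministic and its running time, on a Turing machine with the oracles (**V**) and (**P**), is bounded by a polynomial in $r$, $n$ and the binary length of its rational input, which includes $\Lambda$.

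REMARK 2.1. Let the solutions and multipliers of (1.1) exist and be uniformly bounded on $\Omega$. Under the assumptions of [4] this holds near the given point. Take for $X$ a cube containing all solutions in its interior. Take for $Y$ the intersection of $R^p_+\times R^q$ with a cube containing all multipliers in its interior.

Every solution-multiplier pair is then a saddle point on $Z$. Conversely, a saddle point interior to both cubes is such a pair by convexity, and every saddle point is a limit of interior ones because the saddle set is convex. Hence (1.1) and (2.1) have the same value and the same primal-dual solutions. Condition (**H**) holds if $\nabla_\omega f$ and $\nabla_\omega g$ are bounded and Lipschitz on $\Omega\times X$. Semidefinite constraints are handled in the same way.

REMARK 2.2. Suppose that $X,Y$ contain known balls and have polynomial-time membership tests. Suppose also that $L(\omega,\cdot)$ has a known Lipschitz constant and can be evaluated to any number of digits in polynomial time. A convex function with these properties can be minimized over such a set, to any number of digits, in polynomial time ([9], Section 4.3). Applying this to the inner and to the outer problem gives (**V**). It also gives (**P**), since strong convexity turns accuracy in value into accuracy in $x$, and similarly in $y$. In this case our algorithms are polynomial in the ordinary sense.

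REMARK 2.3. On a ball $\Omega$, every difference $h_1-h_2$ of $M$-Lipschitz convex functions has the form (2.1). Indeed, put $h_i^*(y)=\sup_{\omega\in\Omega}(\langle\omega,y\rangle-h_i(\omega))$, $X=Y=MB$ and

$$L=\langle\omega,y-x\rangle-h_1^*(y)+h_2^*(x).$$

By Remark 2.2, values of $h_1$ and $h_2$ suffice to implement the oracles. The constant $M$ enters the cost only through its logarithm.

Replacing $L$ by $\Lambda^{-2}L(\omega,\Lambda z)$ and $\epsilon$ by $\epsilon/\Lambda^2$, **we assume $\Lambda=1$ in all lemmas and in the proofs of the theorems.** Then $m$ is 1-Lipschitz and

$$|L(\omega+d,z)-L(\omega,z)-\langle G(\omega,z),d\rangle|\le|d|^2.\tag{2.2}$$

For $\mu\ge0$ set

$$Z(\omega,\mu):=\{z\in Z\mid \max_{y'\in Y}L(\omega,x,y')\le m(\omega)+\mu,\ \ \min_{x'\in X}L(\omega,x',y)\ge m(\omega)-\mu\}.$$

This is a product of two compact convex sets, nonempty by the minimax theorem, and $Z(\omega,0)$ is the set of saddle points. Since $L$ and $m$ are 1-Lipschitz in $\omega$,

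$$Z(\omega',\mu)\subset Z(\omega,\mu+2|\omega-\omega'|).\tag{2.3}$$

The first lemma is the inequality behind the envelope theorems for saddle problems (see [8], [15]).

LEMMA 2.1. *If $z\in Z(\omega,\mu)$ and $z'\in Z(\omega+d,\mu)$, then*

$$\langle G(\omega,x',y),d\rangle-|d|^2-2\mu\ \le\ m(\omega+d)-m(\omega)\ \le\ \langle G(\omega,x,y'),d\rangle+|d|^2+2\mu .$$

PROOF. We have $m(\omega+d)\le L(\omega+d,x,y')+\mu$ and $m(\omega)\ge L(\omega,x,y')-\mu$. Subtracting and using (2.2) gives the upper bound. The lower bound follows in the same way with the pair $(x',y)$. The lemma is proved.

By (2.3), saddle points at parameters tending to $\omega$ accumulate in the product set $Z(\omega,0)$. The upper bound with $\mu=0$ therefore gives $m^o(\omega;d)\le\max\{\langle G(\omega,z),d\rangle\mid z\in Z(\omega,0)\}$ for Clarke's directional derivative. This is the outer estimate

$$\partial m(\omega)\subset D(\omega):=\operatorname{conv}G(\omega,Z(\omega,0)).\tag{2.4}$$

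Although $L$ is nonlinear, $G$ is almost bi-affine on the set of approximate solutions.

LEMMA 2.2. *Let $\mu>0$, $\omega+\sqrt\mu B\subset\Omega$ and $z_0,z_1\in Z(\omega,\mu)$. Put $z_t=(1-t)z_0+tz_1$. Let $P(t,t')$ be affine in each argument and equal to $G(\omega,x_t,y_{t'})$ at the four corners of $[0,1]^2$. Then*

$$|G(\omega,x_t,y_{t'})-P(t,t')|\le8\sqrt\mu\quad\text{on }[0,1]^2.$$

PROOF. On $Z(\omega,\mu)$ we have $|L(\omega,z)-m(\omega)|\le\mu$. Let $|d|=\sqrt\mu$. By (2.2), the function $\langle G(\omega,z),d\rangle$ differs on this set by at most $2\mu$ from the convex-concave function $L(\omega+d,z)-m(\omega)$. Hence, for $y\in[y_0,y_1]$,

$$\langle G(\omega,x_t,y)-(1-t)G(\omega,x_0,y)-tG(\omega,x_1,y),\,d\rangle\le4\mu .$$

As the direction of $d$ is arbitrary, linear interpolation in $x$ has an error of norm at most $4\sqrt\mu$. Concavity gives the same bound in $y$. Adding the two errors proves the lemma.

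A proximal step provides a separating hyperplane, as in [18].

LEMMA 2.3. *Let $c\in R^n$, $\mu>0$ and $0<\rho\le1$. One call of* (**P**) *either establishes that*

$$c\in Z(\omega,16\mu/\rho)+4\rho B,\tag{2.5}$$

*or gives a vector $v\ne0$ such that*

$$\langle v,z-c\rangle\le0\quad\text{for all } z\in Z(\omega,\mu)+\rho B.\tag{2.6}$$

PROOF. Let $\kappa=2\mu/\rho^2$ and $z=J(\omega,c,\kappa)$. Adding the optimality conditions for $x$ and for $y$, we get

$$L(\omega,x,y')-L(\omega,x',y)\le\kappa\langle c-z,z-z'\rangle,\qquad z'\in Z.\tag{2.7}$$

Compute $\tilde z$ with $|\tilde z-z|\le\rho^2$, and put $v=c-\tilde z$.

If $|v|<3\rho$, then $|c-z|\le4\rho$, and the right side of (2.7) is at most $8\kappa\rho=16\mu/\rho$. Since $\min_{x'}L(\omega,x',y)\le m(\omega)\le\max_{y'}L(\omega,x,y')$, we get $z\in Z(\omega,16\mu/\rho)$. Thus (2.5) holds.

Let $|v|\ge3\rho$ and $z'\in Z(\omega,\mu)$. The left side of (2.7) is at least $-2\mu$, so $\langle c-z,z'-z\rangle\le\rho^2$, and hence $\langle v,z'-z\rangle\le3\rho^2$. For $|z''-z'|\le\rho$ it follows that

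$$\langle v,z''-c\rangle=\langle v,z''-z'\rangle+\langle v,z'-z\rangle+\langle v,z-\tilde z\rangle-|v|^2\le3\rho^2+2\rho|v|-|v|^2\le0 .$$

The lemma is proved.

For an ellipsoid $E\subset R^n$, let $E[\theta]$ be its image under the homothety of ratio $\theta$ about its center. A *cut* of $E$ is an inequality $\langle v,z-c\rangle\le0$ with $v\ne0$ and $c\in E[1/(n+1)]$. We recall the shallow-cut ellipsoid method.

PROPOSITION 2.1 ([9], THEOREM 3.3.9 AND ITS PROOF). *Let $n\ge2$ and let $\rho<1$ be a power of $2$. One can compute an integer $N=N(n,\rho)$, bounded by a polynomial in $n$ and $\log(1/\rho)$, and generate ellipsoids $E_0=2B,E_1,\dots,E_N$, each from its predecessor and an arbitrary rational cut of it, such that:*

(a) *$E_k$ contains every point of $2B$ which satisfies the first $k$ cuts;*

(b) *$E_N$ contains no ball of radius $\rho$;*

(c) *the centers and matrices of the $E_k$ are rational, of length polynomial in $n$ and $\log(1/\rho)$, and each step takes polynomial time.*

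We attach $2n$ rational *test points* to an ellipsoid $E=c+A^{1/2}B$. Factor $A=M\operatorname{diag}(d_i)M^T$ by Gaussian elimination. Choose powers of two $\beta_i$ with $\beta_i\le\sqrt{d_i}\le2\beta_i$, and put $T=M\operatorname{diag}(\beta_i)$, so that $c+TB\subset E\subset c+2TB$. The test points are $c\pm T_i/(n+1)$, where the $T_i$ are the columns of $T$. They lie in $E[1/(n+1)]$. Since $2(n+1)\sqrt n\le4n^2$, their convex hull contains $E[\theta]$, where from now on

$$\theta:=1/(4n^2).$$

## 3. The Mean Value Algorithm

Fix a vector $e\in R^r$ with $|e|\le1$, and write

$$\operatorname{sl}(a,\ell):=[m(a+\ell e)-m(a)]/\ell$$

for the slope of $m$ on the segment $[a,a+\ell e]$. Let $u_1,\dots,u_r$ be the coordinate vectors of $R^r$, and put $u_0=u_{r+1}=0$. Fix also $\eta\in(0,1]$.

We use bisection in the following form. Let $\ell'>0$ be a mesh, $\tau=\eta\ell'/2$, and let $h$ be a function which can be evaluated with error $\tau$. Suppose that $t'<t''$ are multiples of $\ell'$, with $h(t')\le\beta+\tau$ and $h(t'')\ge\beta-\tau$. Evaluate $h$ at a middle grid point. This point replaces $t'$ if the computed value is at most $\beta$, and replaces $t''$ otherwise. Both inequalities persist. After at most $\lceil\log_2((t''-t')/\ell')\rceil$ evaluations we have a grid point $t$ with

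$$h(t)\le\beta+\tau,\qquad h(t+\ell')\ge\beta-\tau .$$

We call $t$ a *crossing* of the level $\beta$. At a crossing, $h(t+\ell')-h(t)\ge-\eta\ell'$.

The next lemma replaces one segment by $r+2$ much shorter ones. They are spread in all directions, and none of them has lost much slope.

LEMMA 3.1. *Let $[a,a+\ell e]+\eta\ell B\subset\Omega$ and $\operatorname{sl}(a,\ell)\ge\sigma+4\eta$, where $|\sigma|\le2$. Let $\ell'=\gamma\ell$, where $\gamma\le\eta/4$ is a power of $2$. With at most $(r+2)\log_2(1/\gamma)$ calls of* (**V**) *one finds points*

$$\omega_j=a+t_je+\eta\ell u_j,\qquad0\le t_j\le\ell-\ell',\qquad j=0,\dots,r+1,$$

*such that $\operatorname{sl}(\omega_j,\ell')\ge\sigma-\eta$ for every $j$, and*

$$t_{r+1}-t_0\ge\eta\ell,\qquad m(\omega_{r+1})-m(\omega_0)\ge\sigma(t_{r+1}-t_0).\tag{3.1}$$

PROOF. The functions $h_j(t)=m(a+te+\eta\ell u_j)-m(a)-\sigma t$ are 3-Lipschitz. They satisfy

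$$h_0(0)=0,\quad h_0(\ell)\ge4\eta\ell,\qquad h_j(0)\le\eta\ell,\quad h_j(\ell)\ge3\eta\ell\quad(1\le j\le r).$$

Let $t_0$ be a crossing of the level $0$ by $h_0$ on $[0,\ell]$. For $1\le j\le r$, let $t_j$ be a crossing of the level $2\eta\ell$ by $h_j$ on $[0,\ell]$. Finally, let $t_{r+1}$ be a crossing of the level $4\eta\ell$ by $h_0$ on $[t_0,\ell]$. The bound on the slopes holds at every crossing. Moreover,

$$h_0(t_{r+1})-h_0(t_0)\ge(4\eta\ell-\tau-3\ell')-\tau\ge3\eta\ell .$$

Since $t_{r+1}\ge t_0$ and $h_0$ is 3-Lipschitz, this implies (3.1). The lemma is proved.

The following lemma will serve as the stopping rule.

LEMMA 3.2. *Let the $\omega_j$ be as in Lemma 3.1. Let $\ell\le\rho\le1$, $\nu=\rho\ell$ and $\omega_0+\sqrt\nu B\subset\Omega$. Suppose that an ellipsoid $E$ satisfies*

$$Z(\omega_0,\nu)\subset E,\qquad E[\theta]\subset Z(\omega_j,\nu)+4\rho B\quad(j=0,\dots,r+1).\tag{3.2}$$

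*Then there is a vector $\bar\zeta$ such that $\langle\bar\zeta,e\rangle\ge\sigma-30\rho/\eta$ and*

$$|G(\omega_0,z)-\bar\zeta|\le2^{15}n^4\sqrt r\,\rho/\eta^2\quad\text{for all }z\in Z(\omega_0,\nu).$$

PROOF. Call a point $z\in Z$ *central* if its distance to $E[\theta]$ is at most $4\rho$. For such a point, (3.2) gives $z_j\in Z(\omega_j,\nu)$ with $|z_j-z|\le8\rho$. The mixed pairs $(x_0,y_j)$ and $(x_j,y_0)$ are then within $12\rho$ of $z$. Put $d_j=\omega_j-\omega_0$, so that $|d_j|\le2\ell$. Lemma 2.1 yields

$$|m(\omega_j)-m(\omega_0)-\langle G(\omega_0,z),d_j\rangle|\le24\rho\ell+4\ell^2+2\nu\le30\rho\ell .\tag{3.3}$$

Let $c$ be the center of $E$. Choose $\bar z\in Z(\omega_0,\nu)$ with $|\bar z-c|\le4\rho$, and put $\bar\zeta=G(\omega_0,\bar z)$. The point $\bar z$ is central and $d_{r+1}=(t_{r+1}-t_0)e$. So (3.1) and (3.3) give the first assertion.

Let $z$ be any central point and $\xi=G(\omega_0,z)-\bar\zeta$. By (3.3), $|\langle\xi,d_j\rangle|\le60\rho\ell$ for all $j$. For $j=r+1$ this gives $|\langle\xi,e\rangle|\le60\rho/\eta$. For $1\le j\le r$ we have $\eta\ell u_j=d_j-(t_j-t_0)e$, and hence $|\langle\xi,u_j\rangle|\le120\rho/\eta^2$. Thus

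$$|G(\omega_0,z)-\bar\zeta|\le120\sqrt r\,\rho/\eta^2\quad\text{for every central }z.\tag{3.4}$$

Now let $z\in Z(\omega_0,\nu)$ be arbitrary, and put $z(t)=\bar z+t(z-\bar z)$. For $0\le t\le\theta$ this point is central, because it is within $4\rho$ of $c+t(z-c)\in E[\theta]$. By Lemma 2.2 there is a vector polynomial $Q$ of degree at most two such that

$$|G(\omega_0,z(t))-\bar\zeta-Q(t)|\le8\sqrt\nu\le8\rho,\qquad0\le t\le1 .$$

By (3.4), $|Q|\le128\sqrt r\,\rho/\eta^2$ at the nodes $0,\theta/2,\theta$. The Lagrange coefficients of these nodes at $t=1$ have absolute values with sum at most $8/\theta^2=128n^4$. Therefore

$$|G(\omega_0,z)-\bar\zeta|\le|Q(1)|+8\rho\le2^{14}n^4\sqrt r\,\rho/\eta^2+8\rho ,$$

and the lemma is proved.

We can now state the main result.

THEOREM 3.1. *Let* (**H**) *hold. There is a polynomial algorithm which, given $a,b\in R^r$ and $\delta,\epsilon\in(0,1]$ with $[a,b]+\delta B\subset\Omega$, computes a point $\hat\omega\in[a,b]+\delta B$, a vector $\zeta$ and a number $\nu>0$ such that*

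$$|G(\hat\omega,z)-\zeta|\le\epsilon\quad\text{for all }z\in Z(\hat\omega,\nu),\tag{3.5}$$

$$\langle\zeta,b-a\rangle\ge m(b)-m(a)-\epsilon|b-a|.\tag{3.6}$$

*In particular, $\partial m(\hat\omega)\subset D(\hat\omega)\subset\zeta+\epsilon B$.*

PROOF. If $a=b$, then (3.6) is trivial, and we may replace $b$ by $a+\frac\delta2u_1$ and $\delta$ by $\delta/2$. So let $b-a=\lambda e$, where $\lambda$ is a power of $2$ and $1/2<|e|\le1$. Put $\sigma^*=\operatorname{sl}(a,\lambda)\in[-1,1]$.

*Choice of the constants.* Let $\rho$ be the first of the numbers $1/2,1/4,\dots$ for which

$$\rho\le\frac{\epsilon\eta^2}{2^{18}n^4r},\qquad\text{where }\eta=\frac{\epsilon}{48N},\quad N=N(n,\rho).\tag{3.7}$$

Since $N$ is bounded by a polynomial in $n$ and $\log(1/\rho)$, such a number exists, and $\log(1/\rho)=O(\log(nr/\epsilon))$. Let $\ell_0$ be the largest power of $2$ not exceeding $\min\{\lambda,\rho,\delta^2/4\}$. Compute a rational $\sigma'\in[\sigma^*-\eta,\sigma^*]$, and set

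$$\gamma=\rho^2/128,\qquad\ell_k=\gamma^k\ell_0,\qquad\sigma_k=\sigma'-5(k+1)\eta .$$

For $k<N$ we have $\sigma^*-\epsilon/8\le\sigma_k\le\sigma^*$.

*The iteration.* At the start of round $k$ we have a point $a_k$ and the ellipsoid $E_k$ of Proposition 2.1, with two properties:

(i) $\operatorname{sl}(a_k,\ell_k)\ge\sigma_k+4\eta$;

(ii) the set $K_k:=Z(a_k,5\ell_k)+\rho B$ satisfies all the previous cuts.

As $K_k\subset2B$, property (ii) implies $K_k\subset E_k$.

To start, find a crossing $t$ of the level $0$ by the function $m(a+te)-m(a)-\sigma't$ on $[0,\lambda]$, with mesh $\ell_0$. The point $a_0=a+te$ satisfies (i), and (ii) is void.

In round $k$, apply Lemma 3.1 to $a_k,\ell_k,\sigma_k$ to obtain $\omega_0,\dots,\omega_{r+1}$. For each $\omega_j$ and each test point $c$ of $E_k$, apply Lemma 2.3 with $\mu=5\ell_{k+1}$. If the outcome is always (2.5), stop. Otherwise (2.6) holds for some $\omega_j$, $c$ and $v$. Then put $a_{k+1}=\omega_j$, and form $E_{k+1}$ with the cut $\langle v,z-c\rangle\le0$.

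Property (i) is preserved, because $\sigma_k-\eta=\sigma_{k+1}+4\eta$. Since $|a_{k+1}-a_k|\le2\ell_k$ and $5\ell_{k+1}\le\ell_k$, relation (2.3) gives $K_{k+1}\subset K_k$. So the old cuts remain valid although the parameter has moved. The new cut is valid on $K_{k+1}$ by (2.6). Thus (ii) is preserved too.

Each new segment lies within $\eta\ell_k$ of the preceding one. Hence all the points used lie within $\eta\sum_k\ell_k\le\ell_0\le\delta/4$ of $[a,b]$.

*Termination.* Every $K_k$ contains a ball of radius $\rho$, while $E_N$ does not. So the algorithm stops in some round $k<N$. Put $\hat\omega=\omega_0$ and $\nu=\rho\ell_k$.

We check the assumptions of Lemma 3.2. First, $\sqrt\nu\le\delta/2$, so $\hat\omega+\sqrt\nu B\subset\Omega$. Next, (2.3) gives $Z(\hat\omega,\nu)\subset K_k\subset E_k$. Finally, $16\mu/\rho=80\gamma\ell_k/\rho\le\nu$. Therefore each of the convex sets $Z(\omega_j,\nu)+4\rho B$ contains all the test points, and with them $E_k[\theta]$.

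Lemma 3.2 and (3.7) now give a vector $\bar\zeta$ with

$$\langle\bar\zeta,e\rangle\ge\sigma^*-\frac\epsilon4,\qquad|G(\hat\omega,z)-\bar\zeta|\le\frac{\epsilon}{8\sqrt r}\quad\text{on }Z(\hat\omega,\nu).\tag{3.8}$$

*The output.* For $1\le j\le r$, let the $j$-th coordinate of $\zeta$ be the quotient

$$[m(\hat\omega+\tfrac\nu2u_j)-m(\hat\omega)]/(\nu/2),$$

computed with an error at most $\nu/2$. By (2.3), the saddle points at both parameters lie in the product set $Z(\hat\omega,\nu)$. Lemma 2.1 with $\mu=0$ shows that each coordinate of $\zeta-\bar\zeta$ is at most $\epsilon/(8\sqrt r)+\nu\le\epsilon/(4\sqrt r)$ in absolute value. Hence $|\zeta-\bar\zeta|\le\epsilon/4$.

Together with (3.8), this gives (3.5) and $\langle\zeta,e\rangle\ge\sigma^*-\epsilon/2$. Multiplication by $\lambda<2|b-a|$ gives (3.6). The last assertion of the theorem follows from (2.4).

*The cost.* The initial bisection takes at most $\log_2(\lambda/\ell_0)$ calls. There are at most $N$ rounds, each with at most $(r+2)(2n+\log_2(1/\gamma))$ calls. The numbers $\ell_k$ have $O(N\log(1/\rho)+\log(1/\ell_0))$ digits, and each $a_k$ is a sum of $O(N)$ vectors of polynomial length. By Proposition 2.1(c), all the other numbers also have polynomial length. The theorem is thus proved.

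REMARK 3.1. The points of $[a,b]$ where the derivative along the segment is at least the mean slope minus $\epsilon$ may fill only a fraction of order $\epsilon/\Lambda$ of it. So uniform sampling does not give the logarithmic dependence of Theorem 3.1. Nor does any deterministic search which sees only values and derivatives of $m$. By Example 5.9 of [11], such a search needs a number of calls proportional to $\Lambda$, already for the functions of Remark 2.3 in one variable. Access to the primal-dual space is therefore essential.

REMARK 3.2. The search for a point of differentiability at which a mean value inequality holds, by successive moves that almost preserve the slope, is familiar from the work of Preiss [16]. Here the number of moves is controlled by the volume of an ellipsoid in the primal-dual space. The polynomial obtained has a high degree, and we make no claim of practical efficiency.

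## 4. Stationary Points

We now combine Theorem 3.1 with cutting planes in the space of directions. This outer loop follows the idea of [3], where the mean value problem was solved by randomized procedures.

THEOREM 4.1. *Let* (**H**) *hold. There is a polynomial algorithm which, given $\omega$ and $\delta,\epsilon\in(0,1]$ with $\omega+\delta B\subset\Omega$, computes points $\omega^+,\omega_1,\dots,\omega_k$ of $\omega+\delta B$, vectors $\zeta_i$ with $D(\omega_i)\subset\zeta_i+\epsilon B$, and a convex combination $\zeta$ of the $\zeta_i$, such that*

$$m(\omega^+)\le m(\omega)-\delta|\zeta|+\delta\epsilon .\tag{4.1}$$

*In particular, $\operatorname{dist}(\zeta,\partial_\delta m(\omega))\le\epsilon$.*

PROOF. Put $\epsilon'=\epsilon/8$ and $\delta'=(1-\epsilon')\delta$, and let $\rho$ be the largest power of $2$ not exceeding $\epsilon'$. Run the method of Proposition 2.1 in $R^r$ for $N=N(r,\rho)$ steps, always cutting through the center $w$.

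If $|w|>1$, take $w$ as the normal of the cut. All points of $B$ satisfy this cut. If $|w|\le1$, apply Theorem 3.1 to the segment $[\omega,\omega+\delta'w]$, with $\epsilon'\delta$ and $\epsilon'$ in place of $\delta$ and $\epsilon$. This gives a point $\omega_w\in\omega+\delta B$ and a vector $\zeta_w$ such that $D(\omega_w)\subset\zeta_w+\epsilon'B$, hence $|\zeta_w|\le2$, and

$$m(\omega+\delta'w)-m(\omega)\le\delta'(\langle\zeta_w,w\rangle+\epsilon').\tag{4.2}$$

Take $\zeta_w$ as the normal of the cut, or end the run if $\zeta_w=0$. The first center is $0$, so at least one $\zeta_w$ is produced.

Let $\zeta$ be the shortest vector in the convex hull of the $\zeta_w$. It is found in polynomial time by convex quadratic programming [14]. If $\zeta=0$, then (4.1) holds with $\omega^+=\omega$.

Otherwise put $d=-\zeta/|\zeta|$, so that $\langle\zeta_w,d\rangle\le-|\zeta|$ for all $w$. The ball $(1-\rho)d+\rho B$ lies in $B$ and is not contained in $E_N$. So one of its points $d'$ violates a cut, necessarily of the second kind. For the corresponding center $w$, since $|d'-d|\le2\rho$,

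$$\langle\zeta_w,w\rangle<\langle\zeta_w,d'\rangle\le-|\zeta|+4\epsilon' .$$

Among the points $\omega+\delta'w$ occurring in (4.2), choose $\omega^+$ with the least value of $m$ up to an error $\delta'\epsilon'$. Then

$$m(\omega^+)-m(\omega)\le\delta'(-|\zeta|+6\epsilon')\le-\delta|\zeta|+8\delta\epsilon',$$

which is (4.1). The last assertion follows from (2.4). The theorem is proved.

THEOREM 4.2. *Let* (**H**) *hold, and let $\omega^0\in\Omega$ and $\delta,\epsilon\in(0,1]$. Suppose that $\Delta:=m(\omega^0)-\inf_\Omega m$ is finite and that*

$$\{\omega\in\Omega\mid m(\omega)\le m(\omega^0)\}+2\delta B\subset\Omega .$$

*Then a deterministic algorithm finds a $(\delta,\epsilon)$-stationary point $\omega$ of $m$ in at most $1+4\Delta/(\delta\epsilon)$ steps. With the oracles* (**V**) *and* (**P**)*, each step takes time polynomial in $r$, $n$, $\log(2+\Delta)$ and the length of the input. The algorithm also returns points $\omega_i\in\omega+\delta B$ and convex weights $\lambda_i$ such that*

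$$\Big|\sum_i\lambda_i\xi_i\Big|\le\epsilon\quad\text{for every choice of }\xi_i\in D(\omega_i).$$

PROOF. Apply Theorem 4.1 at the current point, with $\epsilon/4$ in place of $\epsilon$. If $|\zeta|\le3\epsilon/4$, stop. The weights of $\zeta$ then have the stated property, and (2.4) shows that the point is $(\delta,\epsilon)$-stationary.

Otherwise $m(\omega^+)\le m(\omega)-\delta\epsilon/2$. Round $\omega^+$ to a fixed binary grid, moving it by at most $\delta\epsilon/4$, and continue from there. The new point lies in $\Omega$, and $m$ has decreased by at least $\delta\epsilon/4$. This can happen at most $4\Delta/(\delta\epsilon)$ times. The iterates stay on the grid and within $8\Delta/\epsilon$ of $\omega^0$, which bounds their length. The theorem is proved.

REMARK 4.1. The number of steps is, up to a constant factor, the bound for Goldstein's conceptual method, and no oracle for generalized gradients is used. In return, the cost of a step depends polynomially on the dimensions, whereas the bounds of [21] and [11] are free of them.

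One may wish for a point close to a single point with a small generalized gradient. With our oracles this cannot be had in polynomial time. The example below is a variant of the hidden channel of Kornowski and Shamir [13].

PROPOSITION 4.1. *Consider the problems satisfying* (**H**) *with $\Omega=R^r$, $n=2r+1$, $\Lambda=9$ and $m(0)-\inf m\le1$. Suppose that a deterministic algorithm using only* (**V**) *and* (**P**) *always returns a point within distance $1/2$ of some $\omega$ with $\operatorname{dist}(0,\partial m(\omega))\le1/2$. Then in the worst case it makes at least $(e^{r/8}-1)/2$ calls.*

PROOF. Write $x=(x',x'')\in R^r\times R$, and take $Y=5B$ and

$$L=\langle\omega,y-x'\rangle-x''-(|y|-3)_+ .$$

First let $X=X_0:=2B\times\{0\}$. Answer each call with half the permitted error, and suppose that the algorithm stops after $k<(e^{r/8}-1)/2$ calls with an output $\omega^*$.

The $y$-part of $J(\omega,c,\kappa)$ does not depend on $X$, and its $x$-part is the projection of $c_x+(\omega,1)/\kappa$ onto $X$. List the $R^r$-components of these vectors, the parameters submitted to (**V**), and $\omega^*$. The list has at most $2k+1$ members. For each member $v$, the unit vectors $u$ with $\langle u,v\rangle>|v|/2$ form a set of normalized measure at most $e^{-r/8}$. So some unit vector $u$ satisfies $\langle u,v\rangle\le|v|/2$ for the whole list.

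Now let $X=\operatorname{conv}(X_0\cup\{(4u,\beta)\})$ with $0\le\beta\le1$. This problem is admissible, and

$$m(\omega)=3|\omega|+2(|\omega|-1)_+-\max\{2|\omega|,\ 4\langle u,\omega\rangle+\beta\}.$$

For $\beta=0$, the choice of $u$ ensures that all the requested values and projections are the same as for $X_0$. By continuity, the answers remain valid for some small $\beta>0$, and the output is again $\omega^*$.

We locate the small generalized gradients. At the origin, $\partial m(0)=3B-4u$ contains only vectors of norm at least $1$. If $2|\omega|\ge4\langle u,\omega\rangle+\beta$, every generalized gradient has a component at least $1$ along $\omega/|\omega|$. At the remaining points the generalized gradients are $\alpha\omega/|\omega|-4u$, where $\alpha=3$ for $|\omega|<1$, $\alpha=5$ for $|\omega|>1$, and $\alpha\in[3,5]$ for $|\omega|=1$. A norm at most $1/2$ therefore forces $|\omega|=1$, $|\alpha-4|\le1/2$ and $|\omega-u|\le1/4$.

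However, $\langle u,\omega^*\rangle\le|\omega^*|/2$ implies $|\omega^*-u|\ge\sqrt3/2>3/4$. So the output is wrong, and the proposition is proved.

## 5. The Calculation at a Prescribed Point

Theorem 3.1 moves the parameter, and with approximate oracles this is unavoidable. For $m(\omega)=\max_{|y|\le1}y(\omega-\alpha)$, finitely many answers cannot distinguish a tiny $\alpha>0$ from a tiny $\alpha<0$, although $\partial m(0)$ is $\{-1\}$ in one case and $\{1\}$ in the other.

To work at a prescribed point $\bar\omega\in\Omega$ we use, as [4] does, the exact solution sets at that point. Write $Z(\bar\omega,0)=S\times K$ and consider the *linearized problem*

$$\bar m(w):=\min_{x\in S}\max_{y\in K}\langle G(\bar\omega,x,y),w\rangle,\qquad w\in R^r.\tag{5.1}$$

Let $\bar D(w)$ be the set (2.4) for this problem. The formula for the directional derivative in the next lemma is classical [8].

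LEMMA 5.1. *Problem* (5.1) *satisfies* (**H**)*. For every $w$, we have $\bar m(w)=m'(\bar\omega;w)$, and $\bar D(w)$ meets $\partial m(\bar\omega)$.*

PROOF. Letting $\mu\to0$ in Lemma 2.2, we see that $G(\bar\omega,\cdot)$ is bi-affine on $S\times K$. This gives (**H**).

Let $t_k\downarrow0$, $\omega_k=\bar\omega+t_kw$ and $z_k\in Z(\omega_k,0)$. Passing to a subsequence, let $z_k\to z$. Then $z\in S\times K$ by (2.3). For every $z'\in S\times K$,

$$L(\omega_k,x_k,y')\le L(\omega_k,x',y_k),\qquad L(\bar\omega,x_k,y')\ge L(\bar\omega,x',y_k).$$

Subtract, divide by $t_k$ and pass to the limit. This gives

$$\langle G(\bar\omega,x,y'),w\rangle\le\langle G(\bar\omega,x',y),w\rangle ,$$

so $z$ is a saddle point of (5.1). Lemma 2.1, applied to $z$ and $z_k$, shows that $[m(\omega_k)-m(\bar\omega)]/t_k$ tends to $\langle G(\bar\omega,z),w\rangle=\bar m(w)$. Since the sequence $t_k$ was arbitrary, $\bar m(w)=m'(\bar\omega;w)$.

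Finally, choose $\xi_k\in\partial m(\omega_k)$. By (2.4), each $\xi_k$ is a convex combination of $r+1$ values of $G(\omega_k,\cdot)$ at saddle points. By what was just shown, an accumulation point of $\{\xi_k\}$ lies in $\bar D(w)$. It also lies in $\partial m(\bar\omega)$, because $\partial m$ has a closed graph. The lemma is proved.

THEOREM 5.1. *Let* (**H**) *hold, and suppose that the oracles* (**V**) *and* (**P**) *are available for the linearized problem* (5.1)*. There is a polynomial algorithm which, given $\epsilon\in(0,1]$, computes a vector $\zeta$ and a direction $w\in B$ such that*

$$\operatorname{dist}(\zeta,\partial m(\bar\omega))\le\epsilon,\qquad m'(\bar\omega;w)\le-|\zeta|+\epsilon .$$

*In particular, it either certifies that $\operatorname{dist}(0,\partial m(\bar\omega))\le3\epsilon$ or finds a direction with $m'(\bar\omega;w)\le-\epsilon$.*

PROOF. Apply Theorem 4.1 to $\bar m$ at the origin, with $\delta=1$. By Lemma 5.1, each of the vectors $\zeta_i$ is within $\epsilon$ of the convex set $\partial m(\bar\omega)$, and so is their convex combination $\zeta$. Since $\bar m(0)=0$, the second inequality is (4.1). The two alternatives correspond to $|\zeta|\le2\epsilon$ and $|\zeta|>2\epsilon$. The theorem is proved.

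REMARK 5.1. Suppose that $f,g$ are affine in $x$, and that their coefficients and the first derivatives of these at $\bar\omega$ are given rational numbers. Then (5.1) is a bilinear game on two explicit polytopes. Both oracles reduce to convex quadratic programming, so Theorem 5.1 holds in ordinary polynomial time [14]. For general convex programs, the availability of these oracles is a real assumption, since $S$ and $K$ need not have interior points.

REMARK 5.2. The two alternatives of Theorem 5.1 may hold together, so the theorem does not decide whether $\bar\omega$ is stationary. That question is intractable already for piecewise affine functions, unless P = NP [20]. It does give what is needed at a zero of $D$: either the point is certified to be approximately stationary in Clarke's sense, or a direction is found along which $m$ decreases.
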